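\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\trunc}[1]{\lfloor #1\rfloor}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{\Large Cross-Validation at Random Time Horizons: An Anscombe-Type Theorem for I.I.D.\ Data and Its Sharp Stability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
Cross-validation confidence intervals for the prediction error are justified by central limit theorems in which the sample size is fixed in advance. We determine how much algorithmic stability guarantees their validity when the sample size depends on the data. The observations are i.i.d.\ and are assigned cyclically to $K$ folds, where $K$ is constant or grows regularly, and $K=n$ stands for leave-one-out. The learning rule is arbitrary, provided its expected loss function satisfies a moment bound and converges at a logarithmic rate to a non-degenerate limit.

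For $2\le p<\infty$ let $\beta_p(n)$ be the $L_p$-norm of the root mean square change in the loss caused by adding, deleting or replacing one of $n$ training points. We prove that the central limit theorem holds at every random horizon satisfying Anscombe's condition if $\beta_p(n)=O(n^{-1/2}(nK)^{-1/(2p)})$. This order is best possible for all such $p$ and $K$. If it is relaxed by any factor tending to infinity, there is a rule with bounded loss for which the interval is asymptotically exact at deterministic sample sizes, while its coverage at such a horizon tends to zero. For $p=2$ the threshold is $n^{-3/4}$ with a fixed number of folds and $n^{-1}$ for leave-one-out, whereas $o(n^{-1/2})$ suffices at a fixed sample size. For leave-one-out the failure already occurs for an ordinary majority vote.

Under a slightly stronger stability condition we obtain an asymptotic confidence sequence for the risk of the predictor fitted to all data. The proofs rest on a maximal inequality for the cross-validation process, derived from Lust-Piquard's bounds for Riesz transforms on the discrete cube.
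}

\section{INTRODUCTION}

The size of a training sample is often a result of the experiment. Data are collected until a budget is used up, until a standard error is small, or until the cross-validated error looks satisfactory. Anscombe (1952) showed that for sums of i.i.d.\ variables this does no harm, as long as the random sample size $\tau_a$ satisfies
\begin{equation}\label{Ansc}
 \tau_a/a\stackrel{P}{\to}1,\qquad a\to\infty .
\end{equation}
The dependence between $\tau_a$ and the data may be arbitrary. His theorem underlies fixed-width estimation (Chow and Robbins, 1965) and has been extended to many statistics; see Sen (1977) for the jackknife and Gut (2009) for stopped random walks.

Steland (2012), continuing Steland (2010), raised the corresponding question for cross-validation. He considers the sum of the squared one-step prediction errors of a kernel smoother under dependent errors, and treats a random horizon as a random change of time in a functional limit theorem. For a given bandwidth each summand of that criterion is computed once, so that it is a partial sum process. The $K$-fold and leave-one-out criteria are different. Every new observation changes the fitted predictors, and with them most of the old summands. Whether the resulting process is regular enough in the sample size to be stopped at random is the subject of this article. We restrict attention to i.i.d.\ observations, but allow general learning rules and losses.

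At a fixed sample size the theory rests on algorithmic stability, a notion developed by Devroye and Wagner (1979), Kearns and Ron (1999) and Bousquet and Elisseeff (2002), amongst others. Austern and Zhou (2020) and Bayle et al.\ (2020) proved central limit theorems for the cross-validation error of stable rules; Lei (2025) surveys the field. By the result of Bayle et al., the usual interval is asymptotically exact in non-degenerate problems, for any number of folds, if replacing one of $n$ training points changes the loss by $o(n^{-1/2})$ in $L_2$. Bounds for higher moments were given by Celisse and Guedj (2016), Abou-Moustafa and Szepesv\'ari (2019), Bousquet et al.\ (2020) and Yuan and Li (2023). On the sequential side, Waudby-Smith et al.\ (2024) construct asymptotic confidence sequences for cross-fitted estimators based on a two-way split, assuming almost sure convergence rates for the fitted functions. We are not aware of a result on random horizons under stability conditions, or of one that covers leave-one-out for general rules.

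We show that the fixed-sample condition does not suffice, and we find the condition that does. Let $\beta_p(n)$ be the stability coefficient defined in (\ref{Beta}). If the horizon is $a+o_P(L_a)$, then $K$-fold cross-validation behaves in the worst case as if it were inspected at about
\[
 H_a=1+L_a\sqrt{K/a}
\]
independent occasions, with $K=a$ for leave-one-out. Under the regularity assumptions of Section~\ref{SecCV}, and if $H_a\to\infty$, the central limit theorem holds at all such horizons provided
\[
 \beta_p(n)=O\bigl(n^{-1/2}H_n^{-1/p}\bigr)
\]
(Theorem~\ref{ThMain}). No factor tending to infinity can be inserted on the right side (Theorem~\ref{ThSharp}). For mean square stability, $p=2$, the sufficient rates are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
horizon & fixed $K$ & leave-one-out\\
\hline
$a$ (known) & $o(n^{-1/2})$ & $o(n^{-1/2})$\\
$a+O_P(\sqrt a)$ & $o(n^{-1/2})$ & $o(n^{-3/4})$\\
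$a+o_P(a)$ & $O(n^{-3/4})$ & $O(n^{-1})$\\
\hline
\end{tabular}
\end{center}
Thus the number of folds, which does not enter the fixed-sample condition, matters at a random horizon. Sharpness is meant over the class of all rules with a given stability; an individual rule may do better. The phenomenon is, however, not confined to artificial rules. Theorem~\ref{ThMaj} exhibits it for the majority vote within the categories of a discrete covariate.

The main tool is a moment inequality for sums of conditionally centered functions, Lemma~\ref{LemMeyer}. For $p=2$ it is essentially the variance bound of Bayle et al.\ (2020). For fixed $p>2$ it improves on the bound of Yuan and Li (2023) in two respects. It has no factor $\log n$, which is needed for an exact threshold. Further, it averages the influences of the training points before the $L_p$-norm is taken, which is needed for local smoothers with small bandwidths. We do not track the dependence of the constant on $p$.

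Section~\ref{SecCV} describes the model. Section~\ref{SecPre} collects known inequalities and proves the moment inequality. The maximal inequality and a uniform linearization of the criterion are established in Section~\ref{SecAsy}. Section~\ref{SecAns} contains the Anscombe-type theorem, the confidence sequence and an application to the sequentially cross-validated bandwidth. Section~\ref{SecSharp} gives the counterexamples.

\section{SEQUENTIAL CROSS-VALIDATION OF A LEARNING RULE}\label{SecCV}

Let $Z_0,Z_1,Z_2,\dots$ and $Z_1',Z_2',\dots$ be i.i.d.\ with law $P_Z$. At time $n$ we have observed $S_n=(Z_1,\dots,Z_n)$, and $\calF_n=\sigma(S_n)$. A \emph{rule} is a measurable real function $\ell(z;S)$, the loss at the test point $z$ of the predictor fitted to the finite sequence $S$. It need not be symmetric in $S$, and it may be the difference of the losses of two predictors. We fix $p\in[2,\infty)$, assume $\ell(Z_0;S_m)\in L_p$ for all $m$, and put
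\[
 r(S)=\int\ell(z;S)\,P_Z(dz),\qquad \bar\ell_m(z)=E\,\ell(z;S_m).
\]

Let $K\in\{2,3,\dots,\infty\}$. Two observations belong to the same fold if their indices agree modulo $K$, so the folds are not reshuffled as data arrive. For $K=\infty$ each observation forms a fold, which gives leave-one-out. For $n\ge2$ and $i\le n$ let $S_{n,i}$ be $S_n$ without the fold of $i$. Its length satisfies $\trunc{n/2}\le m_{n,i}\le n-1$. The criterion, its usual target and the variance estimate are
\[
 \CV_n=\frac1n\sum_{i=1}^n\ell(Z_i;S_{n,i}),\quad
 \Err_n=\frac1n\sum_{i=1}^n r(S_{n,i}),\quad
 \wh\sigma_n^2=\frac1n\sum_{i=1}^n\bigl(\ell(Z_i;S_{n,i})-\CV_n\bigr)^2 .
\]
The interval $\CV_n\pm z\wh\sigma_n/\sqrt n$ is based on the normal approximation to
\[
 T_n=\sqrt n\,(\CV_n-\Err_n)/\wh\sigma_n ,
\]
where $0/0=0$ and $x/0=\pm\infty$ according to the sign of $x$.

There are three ways to edit $S_m$ at position $j$: delete $Z_j$, replace $Z_j$ by $Z_j'$, or append $Z_j'$ at the end. Let $\mathcal E_j$ be the set of the three resulting sequences. The \emph{stability coefficient} is
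\begin{equation}\label{Beta}
 \beta_p(m)=\biggl\|\Bigl(\frac1m\sum_{j=1}^m\max_{S\in\mathcal E_j}|\ell(Z_0;S)-\ell(Z_0;S_m)|^2\Bigr)^{1/2}\biggr\|_p .
\end{equation}
For a symmetric rule, $\beta_p(m)$ is at most a constant times the sum of the classical coefficients $\|\ell(Z_0;S_{l+1})-\ell(Z_0;S_l)\|_p$, $l=m-1,m$. The two are of the same order for $p=2$. For $p>2$ the coefficient (\ref{Beta}) can be much smaller.

In the limit theorems we use the following assumption on the deterministic functions $\bar\ell_m$.

\medskip\noindent\textbf{Assumption (A).} We have $F=\sup_m|\bar\ell_m|\in L_q(P_Z)$ for some $q>2$, and there is a function $\ell_*$ with $\sigma^2=\Var\ell_*(Z_0)>0$ and $\|\bar\ell_m(Z_0)-\ell_*(Z_0)\|_2=o((\log m)^{-1/2})$.

\medskip
The asymptotics are indexed by the nominal sample size $a\in\N$. The number of folds may depend on it, $K=K_a$, which we suppress in the notation $\CV_n$, $T_n$, and so on. The sequence $L_a\in[1,a]$ measures the spread of the horizon. We write
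\[
 k_a=\min(K_a,a),\qquad H_a=1+L_a\sqrt{k_a/a},
\]
and assume throughout that
\begin{equation}\label{Reg}
 k_a\text{ and }L_a\text{ are nondecreasing},\qquad k_{2a}=O(k_a),\qquad L_{2a}=O(L_a).
\end{equation}
Then $k_m\asymp k_a$ and $H_m\asymp H_a$ whenever $m\asymp a$. Condition (\ref{Ansc}) corresponds to $L_a=a$, for which $H_a\asymp\sqrt{ak_a}$.

\section{PRELIMINARIES AND A MOMENT INEQUALITY}\label{SecPre}

The letter $C_p$ denotes constants that depend only on $p$. Positive constants $c,C$ may also depend on the fixed ingredients of the model. All of them may change from line to line. By Minkowski's inequality in $L_{p/2}$,
\begin{equation}\label{Mink}
 \Bigl\|\Bigl(\sum_iX_i^2\Bigr)^{1/2}\Bigr\|_p\le\Bigl(\sum_i\|X_i\|_p^2\Bigr)^{1/2}.
\end{equation}
For a function $f$ of $Z_1,\dots,Z_n$ let $f^{(j)}$ be its value when $Z_j$ is replaced by $Z_j'$, and put $|\nabla f|^2=\sum_{j=1}^n(f-f^{(j)})^2$. Theorem~2 of Boucheron et al.\ (2005) and Jensen's inequality give
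\begin{equation}\label{ES}
 \|f-Ef\|_p\le C_p\bigl\||\nabla f|\bigr\|_p .
\end{equation}
For martingale differences $X_i$ with values in a Hilbert space $\mathcal H$, Burkholder's inequality (see Pinelis, 1994) and (\ref{Mink}) give
\begin{equation}\label{MZ}
 \Bigl\|\sum_iX_i\Bigr\|_{L_p(\mathcal H)}\le C_p\Bigl(\sum_i\|X_i\|_{L_p(\mathcal H)}^2\Bigr)^{1/2}.
\end{equation}

We also need a result from harmonic analysis. Equip $\{-1,1\}^n$ with the uniform measure, and let $\iota_j$ reverse the sign of the $j$th coordinate. Put $\partial_jf=(f-f\circ\iota_j)/2$ and $\Delta=\sum_j\partial_j$. The $\partial_j$ are commuting orthogonal projections in $L_2$ and contractions in $L_p$. The operator $\Delta$ multiplies a Walsh function of degree $d$ by $d$. Its powers $\Delta^{\pm1/2}$ are defined to vanish on constants.

\begin{theorem}[Lust-Piquard, 1998]\label{ThLP}
For $1<p'\le2$ there is a constant $C_{p'}$, independent of $n$, with the following property. For every real function $\phi$ on $\{-1,1\}^n$ there are decompositions $\partial_j\phi=u_j+v_j$, $1\le j\le n$, such that
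\[
 \Bigl\|\Bigl(\sum_ju_j^2\Bigr)^{1/2}\Bigr\|_{p'}+\Bigl\|\Bigl(\sum_j(v_j\circ\iota_j)^2\Bigr)^{1/2}\Bigr\|_{p'}\le C_{p'}\|\Delta^{1/2}\phi\|_{p'} .
\]
\end{theorem}

The next lemma is modeled on the way in which the inequalities of Meyer (1984) yield $L_p$-bounds for the Skorohod integral in Gaussian analysis.

\begin{lemma}\label{LemMeyer}
Let $g_1,\dots,g_n\in L_p$ be functions of $Z_1,\dots,Z_n$ with $E(g_i\mid Z_j,\ j\ne i)=0$ for each $i$. Then
\[
 \Bigl\|\sum_{i=1}^ng_i\Bigr\|_p\le C_p\Bigl(\sum_{i=1}^n\bigl\||\nabla g_i|\bigr\|_p^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
We first work on the cube. Let $f_1,\dots,f_n$ be arbitrary, let $1/p+1/p'=1$, and let $\|\chi\|_{p'}\le1$. Apply Theorem~\ref{ThLP} to $\phi=\Delta^{-1/2}\chi$, for which $\|\Delta^{1/2}\phi\|_{p'}\le2$. Since $(\partial_jf_j)\circ\iota_j=-\partial_jf_j$,
\[
 \Bigl\langle\chi,\Delta^{-1/2}\sum_j\partial_jf_j\Bigr\rangle
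 =\sum_j\langle\partial_j\phi,\partial_jf_j\rangle
 =\sum_j\langle u_j-v_j\circ\iota_j,\partial_jf_j\rangle .
\]
The inequalities of Cauchy--Schwarz and H\"older yield the dual form of Theorem~\ref{ThLP},
\begin{equation}\label{Dual}
 \Bigl\|\Delta^{-1/2}\sum_j\partial_jf_j\Bigr\|_p\le C_p\Bigl\|\Bigl(\sum_j(\partial_jf_j)^2\Bigr)^{1/2}\Bigr\|_p .
\end{equation}
If all $f_j$ equal $f$, the left side is $\|\Delta^{1/2}f\|_p$. Apply (\ref{Dual}) to the functions $\Delta^{1/2}f_i$, use (\ref{Mink}) and the contractivity of $\partial_i$, and then apply this special case to each $f_i$. We obtain
\begin{equation}\label{Cube}
 \Bigl\|\sum_i\partial_if_i\Bigr\|_p^2\le C_p\sum_i\|\Delta^{1/2}f_i\|_p^2
 \le C_p\sum_i\Bigl\|\Bigl(\sum_j(\partial_jf_i)^2\Bigr)^{1/2}\Bigr\|_p^2 .
\end{equation}

Now let $Z_j^{1},Z_j^{-1}$, $j\le n$, be i.i.d.\ with law $P_Z$, and let $x$ be an independent uniform point of the cube. We may realize $Z_j=Z_j^{x_j}$ and $Z_j'=Z_j^{-x_j}$. For $f_i(x)=g_i(Z_1^{x_1},\dots,Z_n^{x_n})$ we then have $2\partial_jf_i=g_i-g_i^{(j)}$. The centering assumption gives $E(2\partial_if_i\mid Z_1,\dots,Z_n)=g_i$, and hence
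\[
 \Bigl\|\sum_ig_i\Bigr\|_p\le2\Bigl\|\sum_i\partial_if_i\Bigr\|_p .
\]
Apply (\ref{Cube}) conditionally on all $Z_j^{\pm1}$, take $L_{p/2}$-norms with respect to these variables, and use the triangle inequality. Since $\sum_j(\partial_jf_i)^2=|\nabla g_i|^2/4$, the assertion follows.
\end{proof}

\section{ASYMPTOTIC THEORY FOR THE CROSS-VALIDATION PROCESS}\label{SecAsy}

Let $|S|$ be the length of $S$, and define the centered losses
\[
 e(z;S)=\ell(z;S)-\bar\ell_{|S|}(z),\qquad g(z;S)=e(z;S)-\int e(y;S)\,P_Z(dy).
\]
The randomness of the fitted predictors enters through the processes
\[
 R_n=\sum_{i=1}^ng(Z_i;S_{n,i}),\qquad Q_n=\Bigl(\sum_{i=1}^ne(Z_i;S_{n,i})^2\Bigr)^{1/2}.
\]
Under (A) put $d_{n,i}=\bar\ell_{m_{n,i}}(Z_i)-\ell_*(Z_i)$ and
\[
 W_n=\sum_{i=1}^n\bigl(\ell_*(Z_i)-E\ell_*(Z_0)\bigr),\quad
 A_n=\sum_{i=1}^n(d_{n,i}-Ed_{n,i}),\quad
 V_n=\Bigl(\sum_{i=1}^nd_{n,i}^2\Bigr)^{1/2}.
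\]
Let $\tilde\sigma_n$ be the empirical standard deviation of $\ell_*(Z_1),\dots,\ell_*(Z_n)$, so that $\tilde\sigma_n\to\sigma$ a.s. The definitions and the triangle inequality give
\begin{equation}\label{Decomp}
 n(\CV_n-\Err_n)=W_n+A_n+R_n,\qquad |\wh\sigma_n-\tilde\sigma_n|\le(Q_n+V_n)/\sqrt n .
\end{equation}

\subsection{The Processes $R_n$ and $Q_n$}

The results of this subsection are non-asymptotic and do not use (A).

\begin{lemma}\label{LemFixed}
For all $K$ and $n\ge2$,
\[
 \|R_n\|_p+\|Q_n\|_p\le C_p\,n\max_{i\le n}\beta_p(m_{n,i}).
\]
For $K=\infty$ we also have $\|\Err_n-r(S_n)\|_p\le\beta_p(n)$.
\end{lemma}

\begin{proof}
Write $S_m^{(j)}$ for $S_m$ with $Z_j$ replaced by $Z_j'$, and $S+z$ for $S$ with $z$ appended. We claim that for $f\in\{\ell,e,g\}$
\begin{align}
 \Bigl\|\Bigl(\sum_{j=1}^m|f(Z_0;S_m^{(j)})-f(Z_0;S_m)|^2\Bigr)^{1/2}\Bigr\|_p&\le2\sqrt m\,\beta_p(m),\label{Rep}\\
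 \Bigl\|\Bigl(\int|f(Z_0;S_m+z)-f(Z_0;S_m)|^2P_Z(dz)\Bigr)^{1/2}\Bigr\|_p&\le4\beta_p(m).\label{Add}
\end{align}
For $f=\ell$ both hold with constant $1$, the first by (\ref{Beta}) and the second after integrating out the $Z_j'$ by Jensen's inequality. In particular, $\|\bar\ell_{m+1}(Z_0)-\bar\ell_m(Z_0)\|_p\le\beta_p(m)$. Passing from $\ell$ to $e$ therefore leaves the first bound unchanged and at most doubles the second. Passing from $e$ to $g$ subtracts the integral over $Z_0$, which at most doubles both.

By (\ref{Rep}) and (\ref{ES}), applied conditionally on $Z_0$,
\begin{equation}\label{Size}
 \|g(Z_0;S_m)\|_p\le2\|e(Z_0;S_m)\|_p\le C_p\sqrt m\,\beta_p(m).
\end{equation}
The pair $(Z_i,S_{n,i})$ has the law of $(Z_0,S_m)$ with $m=m_{n,i}$. Hence (\ref{Size}) and (\ref{Mink}) give the bound for $Q_n$.

The functions $g_i=g(Z_i;S_{n,i})$ satisfy the centering condition of Lemma~\ref{LemMeyer}. In $|\nabla g_i|$, the term $j=i$ is controlled by (\ref{Size}), the other members of the fold of $i$ contribute nothing, and the training points are controlled by (\ref{Rep}). Thus $\||\nabla g_i|\|_p\le C_p\sqrt n\,\beta_p(m_{n,i})$, and Lemma~\ref{LemMeyer} gives the bound for $R_n$.

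Finally, for $K=\infty$,
\[
 |\Err_n-r(S_n)|\le\int\Bigl(\frac1n\sum_{j=1}^n|\ell(z;S_{n,j})-\ell(z;S_n)|^2\Bigr)^{1/2}P_Z(dz),
\]
and the $L_p$-norm of the right side is at most $\beta_p(n)$.
\end{proof}

\begin{theorem}\label{ThMax}
Let $2\le u\le v$ be integers, $k=\min(K,v)$ and $\beta=\max\{\beta_p(m):\trunc{u/2}\le m\le v\}$. Then
\[
 E\max_{u\le n\le v}\bigl(|R_n|^p+Q_n^p\bigr)\le C_p\Bigl(1+(v-u)\sqrt{k/v}\Bigr)(v\beta)^p .
\]
For $K=\infty$ the same bound holds for $E\max_{u\le n\le v}|n(\Err_n-r(S_n))|^p$.
\end{theorem}

\begin{proof}
Let $X_n\ge0$ be $\calF_n$-measurable. Telescoping from $n$ to $v$ and using $x^p-y^p\le px^{p-1}(x-y)_+$, we get
\[
 \max_{u\le n\le v}X_n^p\le X_v^p+p\sum_{n=u}^{v-1}X_n^{p-1}(X_n-X_{n+1})_+ .
\]
Conditioning on $\calF_n$ and applying H\"older's inequality gives
\begin{equation}\label{Down}
 E\max_{u\le n\le v}X_n^p\le\|X_v\|_p^p+p\sum_{n=u}^{v-1}\|X_n\|_p^{p-1}\,\bigl\|E\bigl((X_n-X_{n+1})_+\mid\calF_n\bigr)\bigr\|_p .
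\end{equation}
For $X_n=|R_n|$ and $X_n=Q_n$, Lemma~\ref{LemFixed} gives $\|X_n\|_p\le C_pv\beta$. It remains to bound the last norm in (\ref{Down}) by $C_p\sqrt{vk}\,\beta$.

When $Z_{n+1}$ arrives, the training sample of its own fold is unchanged, and it is appended to all other training samples. For $i\le n$ define the random element $\delta_i$ of $\mathcal H=L_2(P_Z)$ by
\[
 \delta_i(z)=g(Z_i;S_{n,i}+z)-g(Z_i;S_{n,i}).
\]
Letting $I$ run through the nonempty folds of $\{1,\dots,n\}$, we have
\[
 E\bigl(|R_{n+1}-R_n|\bigm|\calF_n\bigr)\le E\bigl(|g(Z_{n+1};S_{n+1,n+1})|\bigm|\calF_n\bigr)+\sum_I\Bigl\|\sum_{i\in I}\delta_i\Bigr\|_{\mathcal H}.
\]
The first term has $L_p$-norm at most $C_p\sqrt v\,\beta$ by (\ref{Size}). Given the observations outside $I$, the $\delta_i$ with $i\in I$ are independent and centered. By (\ref{MZ}) and (\ref{Add}), the term belonging to $I$ has $L_p$-norm at most $C_p\sqrt{|I|}\,\beta$. There are at most $k$ folds, so $\sum_I\sqrt{|I|}\le\sqrt{vk}$. This settles the case $X_n=|R_n|$.

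For $Q_n$ the triangle inequality gives
\[
 (Q_n-Q_{n+1})_+\le\Bigl(\sum_{i=1}^n|e(Z_i;S_{n+1,i})-e(Z_i;S_{n,i})|^2\Bigr)^{1/2}.
\]
By Jensen's inequality, (\ref{Mink}) and (\ref{Add}), the conditional expectation of the right side has $L_p$-norm at most $4\sqrt v\,\beta$.

The last assertion follows by summing the $p$th moments from Lemma~\ref{LemFixed}, since $k=v$ in that case.
\end{proof}

\subsection{The Linear Term and the Studentized Criterion}

\begin{lemma}\label{LemLin}
Under (A), for every $\varepsilon>0$,
\[
 \lim_{u\to\infty}\ \sup_K\ P\Bigl(\sup_{n\ge u}\frac{|A_n|+V_n}{\sqrt n}>\varepsilon\Bigr)=0 .
\]
\end{lemma}

\begin{proof}
We have $|\ell_*|\le F$ a.s., and so $|d_{n,i}|\le2F(Z_i)$. Put $\tilde d_{n,i}=d_{n,i}\ind\{F(Z_i)\le n^{1/q}\}$. Since $F\in L_q$, we have $\max_{i\le n}F(Z_i)=o(n^{1/q})$ a.s. Hence, on an event that does not depend on $K$ and whose probability tends to one as $u\to\infty$, $\tilde d_{n,i}=d_{n,i}$ for all $n\ge u$ and $i\le n$. Moreover,
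\[
 \sum_{i=1}^nE|d_{n,i}-\tilde d_{n,i}|\le2n^{1/q}EF(Z_0)^q=o(\sqrt n).
\]
For each $n$ the $\tilde d_{n,i}$ are independent and bounded by $2n^{1/q}$. Also $E\tilde d_{n,i}^{\,2}\le\eta_n$ for some $\eta_n=o(1/\log n)$ that does not depend on $i$ or $K$. For large $n$ Bernstein's inequality gives
\begin{align*}
 P\Bigl(\Bigl|\sum_i(\tilde d_{n,i}-E\tilde d_{n,i})\Bigr|>\varepsilon\sqrt n\Bigr)&\le2\exp\Bigl(-\frac{c\,\varepsilon^2}{\eta_n+\varepsilon n^{1/q-1/2}}\Bigr),\\
 P\Bigl(\sum_i\tilde d_{n,i}^{\,2}>\varepsilon^2n\Bigr)&\le\exp\bigl(-c\,\varepsilon^2n^{1-2/q}\bigr).
\end{align*}
Both bounds are summable in $n$ for every $\varepsilon>0$.
\end{proof}

\begin{theorem}\label{ThUnif}
Assume (A). Let $u_a\le v_a$ be integers with $u_a\asymp v_a\asymp a$ and
\begin{equation}\label{Window}
 \Bigl(1+(v_a-u_a)\sqrt{k_a/a}\Bigr)\max_{\trunc{u_a/2}\le m\le v_a}\bigl(\sqrt m\,\beta_p(m)\bigr)^p\to0 .
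\end{equation}
Then, with $K=K_a$ folds,
\[
 \max_{u_a\le n\le v_a}\Bigl|T_n-\frac{W_n}{\sigma\sqrt n}\Bigr|\stackrel{P}{\to}0,\qquad a\to\infty .
\]
For leave-one-out, $\Err_n$ may be replaced by $r(S_n)$ in the definition of $T_n$.
\end{theorem}

\begin{proof}
By Theorem~\ref{ThMax} and Lemma~\ref{LemLin}, the maxima of $|R_n|$, $Q_n$, $|A_n|$ and $V_n$ over $[u_a,v_a]$ are $o_P(\sqrt a)$. For leave-one-out the same holds for $n|\Err_n-r(S_n)|$. Kolmogorov's inequality gives $\max_{n\le v_a}|W_n|=O_P(\sqrt a)$. Now use (\ref{Decomp}).
\end{proof}

The choice $u_a=v_a=a$ recovers, under (A), the known central limit theorem at a fixed sample size for $\beta_2(n)=o(n^{-1/2})$.

\section{AN ANSCOMBE-TYPE THEOREM FOR CROSS-VALIDATION}\label{SecAns}

In what follows $\tau_a\ge2$ is an integer-valued random variable. It need not be a stopping time and may depend on the observations in any way. We write $B$ for standard Brownian motion.

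\begin{theorem}\label{ThMain}
Assume (A) and (\ref{Reg}), and let $p\in[2,\infty)$.
\begin{itemize}
\item[(i)] Suppose that $H_a\to\infty$ and
\begin{equation}\label{Threshold}
 \beta_p(n)=O\bigl(n^{-1/2}H_n^{-1/p}\bigr).
\end{equation}
Then $T_{\tau_a}\stackrel{d}{\to}N(0,1)$ whenever $\tau_a=a+o_P(L_a)$. In particular, this holds for all horizons satisfying (\ref{Ansc}) if
\begin{equation}\label{ThresholdA}
 \beta_p(n)=O\bigl(n^{-1/2}(nk_n)^{-1/(2p)}\bigr).
\end{equation}
\item[(ii)] Suppose that $L_a=o(a)$ and that (\ref{Threshold}) holds with $o$ in place of $O$, where $H_a$ may now be bounded. Then $T_{\tau_a}\stackrel{d}{\to}N(0,1)$ whenever $\tau_a=a+O_P(L_a)$.
\item[(iii)] Suppose that (\ref{ThresholdA}) holds with $o$ in place of $O$. Then $T_{\trunc{as}}\Rightarrow B(s)/\sqrt s$ in $D([s_0,s_1];\mathbb R)$ for all $0<s_0<s_1<\infty$. Further,
\[
 T_{\tau_a}-\frac{W_{\tau_a}}{\sigma\sqrt{\tau_a}}\stackrel{P}{\to}0
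\]
whenever $\log(\tau_a/a)=O_P(1)$.
\end{itemize}
For leave-one-out, all statements remain true with $\Err_n$ replaced by $r(S_n)$, the risk of the predictor fitted to all data.
\end{theorem}

\begin{proof}
(i) Choose $\varepsilon_a\to0$ with $P(|\tau_a-a|>\varepsilon_aL_a)\to0$, and put $u_a=a-\trunc{\varepsilon_aL_a}$ and $v_a=a+\trunc{\varepsilon_aL_a}$. By (\ref{Reg}) and (\ref{Threshold}), the left side of (\ref{Window}) is $O(H_a^{-1}+\varepsilon_a)$. Theorem~\ref{ThUnif} gives
\[
 T_{\tau_a}=\frac{W_{\tau_a}}{\sigma\sqrt{\tau_a}}+o_P(1).
\]
Since $\tau_a/a\to1$ in probability, Anscombe's theorem for i.i.d.\ sums completes the proof. For the second statement take $L_a=a$.

(ii) For every fixed $M$, condition (\ref{Window}) holds with $u_a=a-\trunc{ML_a}$ and $v_a=a+\trunc{ML_a}$. The upper limit of $P(\tau_a\notin[u_a,v_a])$ tends to zero as $M\to\infty$. Now argue as in (i).

(iii) Condition (\ref{Window}) holds with $u_a=\trunc{as_0}$ and $v_a=\trunc{as_1}$. The first assertion follows from Donsker's theorem, and the second by letting $s_0\to0$ and $s_1\to\infty$.
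\end{proof}

\begin{remark}
Two kinds of horizons discussed by Steland (2012) deserve mention.
\begin{itemize}
\item[(i)] Let $\tau_a$ be the first time at which the sum of positive i.i.d.\ costs with mean one and finite variance exceeds $a$. The costs may be functions of the observations. Then $\tau_a=a+O_P(\sqrt a)$. By part (ii), the fixed-sample rate $\beta_2(n)=o(n^{-1/2})$ suffices for a fixed number of folds, and $\beta_2(n)=o(n^{-3/4})$ suffices for leave-one-out.
\item[(ii)] If $\tau_a/a$ has a random limit in $(0,\infty)$, part (iii) reduces the problem to the one for the random walk $W_n$. For example, the limit is standard normal if $\tau_a$ is independent of the observations.
\end{itemize}
\end{remark}

For leave-one-out, (\ref{ThresholdA}) says that $(\sqrt n\,\beta_p(n))^p=O(1/n)$. If this sequence is summable, one may stop at any time after an initial period, at the usual price of a wider interval. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

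\begin{theorem}\label{ThCS}
Let $K=\infty$, assume (A), and suppose that $\sum_n(\sqrt n\,\beta_p(n))^p<\infty$. Then
\begin{equation}\label{Strong}
 n\bigl(\CV_n-r(S_n)\bigr)=W_n+o(\sqrt n)\quad\text{and}\quad\wh\sigma_n\to\sigma\qquad\text{a.s.}
\end{equation}
Further, for every $z>0$,
\begin{equation}\label{CS}
 \lim_{a\to\infty}P\biggl(|\CV_n-r(S_n)|\le\wh\sigma_n\sqrt{\frac{z^2+\log(n/a)}{n}}\ \text{ for all }n\ge a\biggr)=2\Phi(z)-1-2z\varphi(z).
\end{equation}
\end{theorem}

\begin{proof}
Here $m_{n,i}=n-1$. By Lemma~\ref{LemFixed}, the $p$th absolute moments of $R_n/\sqrt n$, $Q_n/\sqrt n$ and $\sqrt n(\Err_n-r(S_n))$ are summable, so these sequences tend to zero a.s. Together with Lemma~\ref{LemLin} and (\ref{Decomp}) this proves (\ref{Strong}).

Let $b(t)=\sqrt{t(z^2+\log t)}$ and $\Xi=\sup_{t\ge1}|B(t)|/b(t)$. The supremum is attained a.s., by the law of the iterated logarithm. By Robbins and Siegmund (1970), for every $\rho>0$,
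\[
 P\bigl(|W_n|\ge\rho\,\sigma\sqrt a\,b(n/a)\text{ for some }n\ge a\bigr)\to P(\Xi\ge\rho),
\]
and $P(\Xi\ge1)=2(1-\Phi(z)+z\varphi(z))$. The last expression is continuous in $z$. Hence $\sup_{t\ge1}(B(t)^2/t-\log t)$ has no atom at $z^2$, and $P(\Xi=1)=0$.

Fix $\varepsilon\in(0,1)$. By (\ref{Strong}), up to events of vanishing probability, the event in (\ref{CS}) lies between the events that $|W_n|$ stays below the boundaries with $\rho=1-\varepsilon$ and $\rho=1+\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

We apply this to a kernel smoother whose bandwidth is re-selected after every observation. Let $Z=(X,Y)$ with $|Y|\le1$, where $X$ has a density on $[0,1]^D$ that is bounded away from zero and infinity. Suppose that $f_0(x)=E(Y\mid X=x)$ is H\"older continuous and that $\ell_*(Z)=(Y-f_0(X))^2$ is not a.s.\ constant. Let $\kappa\ge0$ be a Lipschitz kernel supported in the unit ball, with $\kappa(0)>0$. The rule with parameter $\gamma$ is the squared error of the Nadaraya--Watson estimator, which uses the bandwidth $h=m^{-\gamma}$ on a training sample of size $m$. Uniform expansions for this particular criterion go back to H\"ardle and Marron (1985); here only stability and consistency are used.

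\begin{corollary}\label{CorNW}
In this setting let $\Gamma_n\subset[\gamma_0,\gamma_1]\subset(0,1/D)$ be deterministic grids whose cardinality is bounded by a power of $n$. Let $\wh\gamma_n\in\Gamma_n$ be any data-dependent choice, for instance the minimizer of the leave-one-out criterion. Then (\ref{Strong}) and (\ref{CS}) hold with $\CV_n$, $\wh\sigma_n$ and $r(S_n)$ evaluated at $\wh\gamma_n$.
\end{corollary}

\begin{proof}
All estimates are uniform in $\gamma$. Put $\nu=mh^D\ge m^{1-D\gamma_1}$. Given $X_0$, Chernoff's bound shows that the following holds outside an event of probability at most $Ce^{-c\nu}$: we have $\sum_{j\le m}\kappa((X_0-X_j)/h)\ge c\nu$, and at most $C\nu$ indices $j\le m$ are \emph{near}, meaning that $X_j$ or $X_j'$ lies within distance $2h$ of $X_0$.

An edit at $j$ changes $h$ by a factor $1+O(1/m)$. It therefore changes the numerator and the denominator of the estimator by $O(\nu/m+\ind\{j\text{ near}\})$, and the loss by $O(1/m+\nu^{-1}\ind\{j\text{ near}\})$. Since the loss is bounded,
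\[
 \beta_p(m)=O\bigl((m\nu)^{-1/2}\bigr)\qquad\text{for every }p .
\]
On the same event, the estimator has conditional variance $O(1/\nu)$ and conditional bias $O(h^c)$ given the design. Hence $\sup|\bar\ell_m-\ell_*|=O(m^{-c})$.

It follows that $V_n/\sqrt n\to0$ uniformly in $\gamma$, and Hoeffding's inequality gives $P(|A_n|>\varepsilon\sqrt n)\le2\exp(-c\varepsilon^2n^{c})$. By Lemma~\ref{LemFixed} with large $p$, the probability that $|R_n|+Q_n+n|\Err_n-r(S_n)|$ exceeds $\varepsilon\sqrt n$ decays faster than any power of $n$. These probabilities are summable over $n$ and $\gamma\in\Gamma_n$. Thus (\ref{Strong}) holds uniformly over $\Gamma_n$, and (\ref{CS}) follows as before.
\end{proof}

\section{SHARPNESS OF THE STABILITY CONDITION}\label{SecSharp}

\subsection{The Threshold Is Exact}

\begin{theorem}\label{ThSharp}
Let $p\in[2,\infty)$, let $K_a$ and $L_a$ satisfy (\ref{Reg}) with $H_a\to\infty$, and let $\omega_n\to\infty$. Then there are a law $P_Z$ and a symmetric rule with values in $[0,1]$, neither depending on $a$, with the following properties.
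\begin{itemize}
\item[(i)] Assumption (A) holds, $r(S)=1/2$ for every $S$, and $\beta_p(n)=o(\omega_nn^{-1/2}H_n^{-1/p})$.
\item[(ii)] $T_a\stackrel{d}{\to}N(0,1)$, as $a\to\infty$.
\item[(iii)] For every $z>0$ the stopping times
\[
 \tau_a=\min\bigl(2a,\ \inf\{n\ge a:\CV_n+z\wh\sigma_n/\sqrt n<1/2\}\bigr)
\]
satisfy $\tau_a=a+o_P(L_a)$, and the probability that the interval $\CV_{\tau_a}\pm z\wh\sigma_{\tau_a}/\sqrt{\tau_a}$ contains the risk $1/2$ tends to zero.
\end{itemize}
\end{theorem}

The construction divides the training sizes near $n$ into windows of length about $\sqrt{n/k_n}$. In each window a rare mark in the sample switches on a perturbation of the loss. The perturbation oscillates with a sum over the training sample, at a frequency for which the contributions of all folds add up. It is a smooth relative of the parity-type examples familiar in the theory of leave-one-out estimates, cf.\ Kearns and Ron (1999).

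\begin{proof}
\emph{Step 1: the rule.} Choose a nondecreasing sequence $1\le\lambda_t\to\infty$ with
\begin{equation}\label{Lambda}
 \lambda_t^2=o\bigl(\min(\omega_t,H_t^{1/p})\bigr),
\end{equation}
and an integer $t_1\ge2$ such that $\lambda_t\le H_t$ for $t\ge t_1$. For $w\ge1$ put
\[
 s_w=\Bigl\lceil\sqrt{t_w/k_{t_w}}\Bigr\rceil,\quad t_{w+1}=t_w+3s_w,\quad
 q_w=\frac{\lambda_{t_w}}{t_wH_{t_w}},\quad
 \alpha_w=\min\Bigl(1,\frac{\lambda_{t_w}}{\sqrt{k_{t_w}}}\Bigr).
\]
Let $\psi_w$ vanish outside $(t_w,t_{w+1})$, equal $1$ on $[t_w+s_w,t_w+2s_w]$, and interpolate linearly in between.

An observation consists of independent coordinates $\xi^0,\xi^1,\dots$ and $\zeta^1,\zeta^2,\dots$. The $\xi^w$ are symmetric random signs. The \emph{mark} $\zeta^w$ is zero with probability $1-q_w$, and is otherwise uniform on the complex unit circle. For a sample $S$ let $M_w(S)$ be the sum of its coordinates $\xi^w$. If exactly one member of $S$ has $\zeta^w\ne0$, let $\zeta_w(S)$ be that mark, and let $\zeta_w(S)=0$ otherwise. For a test point $z$ with signs $\xi^0,\xi^1,\dots$ define
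\[
 \ell(z;S)=\frac12+\frac{\xi^0}4+\frac14\sum_{w\ge1}\xi^wG_w(S),\qquad
 G_w(S)=\alpha_w\,\psi_w(|S|)\,\operatorname{Re}\bigl(\zeta_w(S)\,e^{\iu M_w(S)/s_w}\bigr).
\]
At most one $G_w(S)$ is nonzero, so $0\le\ell\le1$. Clearly $r(S)=1/2$. The symmetry of the marks gives $EG_w(S_m)=0$, so $\bar\ell_m=1/2+\xi^0/4$ for all $m$, and (A) holds.

\emph{Step 2: stability.} For the edits of $S_m$ only the windows with $t_w\le m\le t_{w+1}$ matter, and there are at most two of them. Fix one. Let $N$ be the number of $j\le m$ such that $Z_j$ or $Z_j'$ has $\zeta^w\ne0$. An edit at such a position changes $G_w$ by at most $2\alpha_w$. An edit at any other position leaves $\zeta_w$ unchanged, and changes $G_w$ by at most $3\alpha_ws_w^{-1}\ind\{N\ge1\}$. Since $s_w\le C\sqrt m$, the root mean square of these changes is at most
\[
 C\alpha_ws_w^{-1}\sqrt N\le C\lambda_mm^{-1/2}\sqrt N .
\]
The variable $N$ is binomial with mean at most $2mq_w\le C\lambda_m/H_m\to0$. Hence $EN^{p/2}\le C\lambda_m/H_m$, and
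\[
 \beta_p(m)\le C\lambda_m^2\,m^{-1/2}H_m^{-1/p}.
\]
By (\ref{Lambda}) this proves (i). It also shows that $\beta_p(m)=o(m^{-1/2})$, so (ii) follows from Theorem~\ref{ThUnif} with $u_a=v_a=a$.

\emph{Step 3: one window.} Fix $\varepsilon\in(0,1)$ and $x>0$. The smallest training size at time $n$ is $n-\lceil n/K_a\rceil$, or $n-1$ if $K_a=\infty$. The other training sizes exceed it by at most one. As $n$ runs through $[a,a+\varepsilon L_a]$, the smallest size takes all integer values in an interval of length at least $\varepsilon L_a/2-2$. In this range $t_w\asymp a$ and $s_w\asymp\sqrt{a/k_a}$.

Since $H_a\to\infty$, for large $a$ there is thus a deterministic set $\mathcal W_a$ of at least $c\varepsilon H_a$ windows with the following property. For each $w\in\mathcal W_a$ there is a time $n_w\in[a,a+\varepsilon L_a]$ at which all training sizes belong to $\{t_w+s_w,t_w+s_w+1\}$, where $\psi_w=1$. At that time
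\begin{equation}\label{AtWindow}
 4n_w\Bigl(\CV_{n_w}-\frac12\Bigr)=\sum_{i\le n_w}\xi_i^0+U_w,\qquad U_w=\sum_{i\le n_w}\xi_i^wG_w(S_{n_w,i}).
\end{equation}

Write $n=n_w$ and $s=s_w$. Since $nq_w\to0$ and $t_w\ge a/4$ for large $a$, the probability that exactly one of $\zeta_1^w,\dots,\zeta_n^w$ is nonzero is at least $c\lambda_{\trunc{a/4}}/H_a$. Condition on this event and on the position of the mark. Denote its value by $\zeta$ and its fold by $I_0$. With $M_I=\sum_{i\in I}\xi_i^w$ we have
\[
 U_w=\alpha_w\operatorname{Re}\Bigl(\zeta\,e^{\iu M_w(S_n)/s}\sum_{I\ne I_0}M_Ie^{-\iu M_I/s}\Bigr).
\]
By considering the imaginary part, we see that the modulus of the sum over $I$ is at least
\[
 \Theta=\sum_{I\ne I_0}M_I\sin(M_I/s).
\]
The mark $\zeta$ is uniform on the circle and independent of the signs. Given the signs, we therefore have $U_w\le-\alpha_w\Theta/2$ with probability at least $1/3$.

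We claim that there is $c(x)>0$ such that, for large $a$ and uniformly in $w\in\mathcal W_a$ and $I_0$,
\begin{equation}\label{Claim}
 P\bigl(\alpha_w\Theta\ge2x\sqrt a\bigr)\ge c(x).
\end{equation}
Suppose first that $k_a\to\infty$. Since $s\ge1$ and $|I|\le Cs^2$,
\[
 E\,M_I\sin(M_I/s)=|I|\sin(1/s)\cos(1/s)^{|I|-1}\ge c|I|/s .
\]
Thus $E\Theta\ge c\sqrt{ak_a}$, while $\Var\Theta\le\sum_IEM_I^2=n\le2a$. By Chebyshev's inequality, with probability tending to one,
\[
 \alpha_w\Theta/\sqrt a\ge c\min\bigl(\sqrt{k_a},\lambda_{\trunc{a/4}}\bigr)\to\infty .
\]
Otherwise $k_a$ is bounded, so that $K_a$ equals a finite constant $K$ for large $a$. Then $\alpha_w=1$ eventually, $|I|/n\to1/K$ and $s^2/n\to(K-1)/K^2$. By the central limit theorem,
\[
 \frac{\Theta}{\sqrt n}\stackrel{d}{\to}\frac1{\sqrt K}\sum_{l=1}^{K-1}N_l\sin\Bigl(N_l\sqrt{K/(K-1)}\Bigr)
\]
with independent standard normal variables $N_l$. The support of the limit is unbounded above. This proves (\ref{Claim}) in both cases. Consequently,
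\[
 P(U_w\le-x\sqrt a)\ge c\,c(x)\,\lambda_{\trunc{a/4}}/H_a,\qquad w\in\mathcal W_a .
\]

\emph{Step 4: all windows.} The $U_w$ depend on disjoint sets of coordinates and are therefore independent. The sum of the last probabilities over $\mathcal W_a$ is at least $c\,c(x)\,\varepsilon\lambda_{\trunc{a/4}}$, which tends to infinity. Hence $\min_{w\in\mathcal W_a}U_w\le-x\sqrt a$ with probability tending to one. Since $x$ is arbitrary and $\max_{n\le2a}|\sum_{i\le n}\xi_i^0|=O_P(\sqrt a)$, (\ref{AtWindow}) yields
\[
 \min_{a\le n\le a+\varepsilon L_a}\sqrt n\,\Bigl(\CV_n-\frac12\Bigr)\stackrel{P}{\to}-\infty .
\]
This holds for every $\varepsilon\in(0,1)$, and $\wh\sigma_n\le1$. Assertion (iii) follows.
\end{proof}

\subsection{The Majority Vote}

It is well known that leave-one-out misjudges a majority vote when the labels are tied (Kohavi, 1995; Kearns and Ron, 1999); see Nachum et al.\ (2025) for a recent analysis of that rule. We show that ties can be rare enough for the fixed-sample theory to apply, and still frequent enough to invalidate Anscombe's conclusion.

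Let $Z=(X,Y)$ take values in $\N\times\{-1,1\}$, with
\[
 \pi_j=P(X=j)=c_0j^{-5},\qquad \mu_j=E(Y\mid X=j)=j^{-3}/2,\qquad j\ge1,
\]
where $c_0$ is the normalizing constant. In category $j$ the classifier predicts $+1$ if the sum of the training labels in that category is nonnegative, and $-1$ otherwise. The loss is the indicator of a misclassification.

\begin{theorem}\label{ThMaj}
This rule satisfies (A) and $\beta_2(n)=O(n^{-6/11})$. Hence the leave-one-out statistic satisfies $T_n\stackrel{d}{\to}N(0,1)$. Nevertheless there are stopping times satisfying (\ref{Ansc}) and a constant $c>0$ such that $P(T_{\tau_a}\ge ca^{1/22})\to1$.
\end{theorem}

\begin{proof}
Let $D_j(n)=\sum_{i\le n}Y_i\ind\{X_i=j\}$ and $\theta_j=\operatorname{artanh}\mu_j\ge\mu_j$. Then
\[
 \rho_j=Ee^{-\theta_jD_j(1)}=1-\pi_j+\pi_j\sqrt{1-\mu_j^2}\le\exp(-cj^{-11}).
\]
The maximal inequality for the supermartingale $e^{-\theta_jD_j(n)}$ gives
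\begin{equation}\label{Ville}
 P\Bigl(\inf_{n\ge m}D_j(n)\le-y\Bigr)\le\rho_j^m\,e^{-\mu_jy},\qquad y\ge0 .
\end{equation}
Under the measure with density $\rho_j^{-m}e^{-\theta_jD_j(m)}$ the walk is symmetric, and it moves at each step with probability at least $\pi_j/2$. Its point probabilities at time $m$ are then $O((m\pi_j)^{-1/2})$, so that
\begin{equation}\label{Local}
 P(|D_j(m)|\le1)\le C\rho_j^m(m\pi_j)^{-1/2}.
\end{equation}
Splitting the sum at $j=m^{1/11}$ shows that
\begin{equation}\label{Sum}
 \sum_jj^{-b}\rho_j^m=O\bigl(m^{-(b-1)/11}\bigr),\qquad b>1 .
\end{equation}

Put $\ell_*(x,y)=\ind\{y=-1\}$. In category $j$ we have $|\bar\ell_m-\ell_*|=P(D_j(m)<0)\le\rho_j^m$. By (\ref{Sum}), $\|\bar\ell_m-\ell_*\|_2^2=O(m^{-4/11})$, and (A) holds. A new training point can change the loss only if it lies in the category $j$ of the test point and $|D_j(m)|\le1$. By (\ref{Local}) and (\ref{Sum}),
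\[
 E|\ell(Z_0;S_{m+1})-\ell(Z_0;S_m)|^2\le Cm^{-1/2}\sum_jj^{-15/2}\rho_j^m=O(m^{-12/11}).
\]
The rule is symmetric, so $\beta_2(m)=O(m^{-6/11})$. Theorem~\ref{ThUnif} gives the central limit theorem.

Let $J=\trunc{a^{1/11}}$. Let $\tau_a$ be the first $n\ge a$ at which $D_j(n)=0$ for some $j\in(J,2J]$, truncated at $2a$. Fix $\varepsilon\in(0,1)$ and $l\in\N$. By the multivariate Lindeberg theorem, the pairs
\[
 (a\pi_j)^{-1/2}\bigl(D_j(a),D_j(\trunc{(1+\varepsilon)a})\bigr),\qquad j=J+1,\dots,J+l,
\]
converge jointly to independent copies of $(B(1)+c_1,B(1+\varepsilon)+c_1(1+\varepsilon))$, where $c_1=\sqrt{c_0}/2$. Each copy changes sign with the same positive probability, and $D_j$ cannot change sign without vanishing. Letting $l\to\infty$, we obtain $P(\tau_a\le(1+\varepsilon)a)\to1$. Thus (\ref{Ansc}) holds, and with probability tending to one some category $j\in(J,2J]$ is tied at time $\tau_a$. By Chernoff's bound, with probability tending to one all these categories contain at least $ca^{6/11}$ observations from time $a$ on.

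Consider the contribution of category $j$ to $\sum_{i\le n}(\ell(Z_i;S_{n,i})-\ell_*(Z_i))$. It is zero if $D_j(n)\ge1$. It is at least $D_j(n)$ if $D_j(n)\le-1$, since all positive labels are then misclassified. If $D_j(n)=0$, all labels are misclassified, and it equals half the size of the category. Further, a leave-one-out classifier at time $n$ predicts $-1$ in category $j$ only if $D_j(n)\le0$, and this adds $\pi_j\mu_j$ to its risk. Hence, with probability tending to one,
\begin{equation}\label{MajLower}
 \tau_a(\CV_{\tau_a}-\Err_{\tau_a})\ge ca^{6/11}+W_{\tau_a}-\sum_j\max_{a\le n\le2a}D_j(n)^--2a\sum_j\pi_j\mu_j\ind\Bigl\{\inf_{n\ge a}D_j(n)\le0\Bigr\}.
\end{equation}
The expectation of the $j$th maximum is at most $1/\mu_j$ by (\ref{Ville}). Since the drift is positive, it is also at most $C\sqrt{a\pi_j}$ by Doob's inequality. We use the first bound for $j\le J$ and the second for $j>J$, and find that the first sum has expectation $O(a^{4/11})$. By (\ref{Ville}) and (\ref{Sum}) with $b=8$, the last term has expectation $O(a^{4/11})$ as well. Finally, $W_{\tau_a}=O_P(\sqrt a)$. Thus the first term on the right side of (\ref{MajLower}) dominates. Since $\wh\sigma_{\tau_a}\le1$ and $\tau_a\le2a$, the proof is complete.
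\end{proof}

\section*{REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abou-Moustafa, K. and Szepesv\'ari, C. (2019). An exponential Efron--Stein inequality for $L_q$ stable learning rules. \emph{Algorithmic Learning Theory}, PMLR 98.
\item Anscombe, F. J. (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48, 600--607.
\item Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.
\item Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2007.12671.
\item Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 514--560.
\item Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526.
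\item Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{Conference on Learning Theory}, PMLR 125.
\item Celisse, A. and Guedj, B. (2016). Stability revisited: new generalisation bounds for the leave-one-out. arXiv:1608.06412.
\item Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.
\item Devroye, L. and Wagner, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory} 25, 202--207.
\item Gut, A. (2009). \emph{Stopped Random Walks}, 2nd ed. New York: Springer.
\item H\"ardle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. \emph{Ann. Statist.} 13, 1465--1481.
\item Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Comput.} 11, 1427--1453.
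\item Kohavi, R. (1995). A study of cross-validation and bootstrap for accuracy estimation and model selection. \emph{Proc. IJCAI}, 1137--1143.
\item Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.
\item Lust-Piquard, F. (1998). Riesz transforms associated with the number operator on the Walsh system and the fermions. \emph{J. Funct. Anal.} 155, 263--285.
\item Meyer, P.-A. (1984). Transformations de Riesz pour les lois gaussiennes. \emph{S\'eminaire de Probabilit\'es XVIII}, Lecture Notes in Math. 1059, 179--193.
\item Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41, 1410--1429.
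\item Sen, P. K. (1977). Some invariance principles relating to jackknifing and their role in sequential analysis. \emph{Ann. Statist.} 5, 316--329.
\item Steland, A. (2010). Sequential data-adaptive bandwidth selection by cross-validation for nonparametric prediction. arXiv:1010.6202.
\item Steland, A. (2012). Sequential cross-validated bandwidth selection under dependence and Anscombe-type extensions to random time horizons. arXiv:1205.6741.
\item Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.} 52, 2613--2640.
\item Yuan, X.-T. and Li, P. (2023). Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. \emph{International Conference on Learning Representations}.
\end{list}
}

\end{document}
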